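# Min-Max Tour Covers of Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covering the $n$ nodes of an asymmetric metric by $k$ tours, rooted or unrooted, so as to minimize the weight of the heaviest tour. For both versions we give a randomized polynomial time $O(\log^{2/3} n)$-approximation algorithm, which uses a recent constant factor algorithm for directed orienteering as a subroutine. We also show that neither version can be approximated within $o(\log^{1/3} n)$ unless NP has randomized quasi-polynomial time algorithms. The same two bounds hold unconditionally for the integrality gap of the configuration LP of the rooted version. The exact exponent remains open.

**Keywords:** Approximation Algorithms; Hardness of Approximation; Directed Graphs; Location Routing.

## 1 Introduction

Even, Garg, Könemann, Ravi and Sinha [6] studied min-max tree covers in order to solve a "nurse station location" problem. One has to place $k$ nurses and divide the patients among them so that the last nurse completes her round as early as possible. In the rooted version the stations are given. What is really wanted is a cover by tours. Trees can stand in for tours because one can walk around an undirected tree at twice its weight, and [6] ends by suggesting a direct attack on the tour problem.

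When travel times depend on the direction of travel, trees can no longer play this role. One nurse can still be routed within a constant factor of the optimum, since this is the asymmetric traveling salesperson problem (ATSP). For many nurses, the obvious approach treats tours as the sets of a set cover instance and loses a factor of $\log n$. We show that, under a standard complexity assumption, the best possible ratio lies strictly between these two, and is separated from each by a power of $\log n$.

**Previous and related work.** In symmetric metrics, min-max tree covers were approximated within a factor of 4 in [6], and related problems were treated by Arkin, Hassin and Levin [1]. Khani and Salavatipour [12] improved the unrooted ratio to 3. Xu, Liang and Lin [17], among others, improved the constants for tours.

In asymmetric metrics, Svensson, Tarnawski and Végh [16] gave a constant factor algorithm for ATSP. Tour splitting [7] extends it to $k$ tours with a common root. With several roots, Christalla and Traub [2] obtain a constant factor for the *sum* of the tour weights. For the maximum, the best bound we know of comes from greedy covering, and is $O(\log n)$ times the ratio for directed orienteering. The latter ratio was polylogarithmic in [15] and has recently been made constant [4]. Asymmetry also changes the approximability of the $k$-center problem, where the threshold is $\Theta(\log^* n)$ (see [3]).

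**Our results and techniques.** For both versions we prove an upper bound of $O(\log^{2/3} n)$, using [4]. We prove a lower bound of $\Omega(\log^{1/3} n)$, assuming that NP has no randomized quasi-polynomial time algorithms. The core of the algorithm is a rounding theorem for fractional tour covers (Theorem 3), which does not depend on [4].

The rounding samples far fewer tours than set cover would need. It divides the nodes into regions of small diameter and covers each region by auxiliary paths. A sampled tour that meets an auxiliary path may follow it between its two extreme meeting points. The nodes that cannot be served in this way are covered by a new family of paths, for which our bound on the number of paths is halved. Other nodes are missed because the sample is small. We show that any obstacle to covering these cheaply contains a large stable matching. There are only exponentially many stable matchings [11], so a union bound excludes all such obstacles.

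We also use exponentially shifted clustering [13], deferred acceptance [9], repeated cycle covers [8], and the matching and tree splitting steps of [6]. The lower bound forces walks to be rigid by convexity, as in Hesse's construction [10]. We combine this idea with the classical neighborliness of the moment curve.

**Organization.** Section 2 contains the definitions and the results that we quote. Section 3 proves the lower bounds. Section 4 gives the algorithms, first with roots and then without. Section 5 lists open questions.

## 2 Problem definition

**$k$-tour cover.** Let $V$ be a set of $n$ nodes with nonnegative integral distances $d(u,v)$ that satisfy $d(v,v)=0$ and the triangle inequality. A *walk* is a sequence of nodes. Its *arcs* are its consecutive pairs, and its *weight* $w(\cdot)$ is the sum of their distances. A *path* is a walk without repeated nodes. A *tour* is a closed walk, possibly a single node. We write $\rho(u,v)=d(u,v)+d(v,u)$ for the *roundtrip distance*, which is symmetric.

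A *$k$-tour cover* is a family of at most $k$ tours that together visit all nodes. Its *cost* is the largest weight of a tour. We seek a cover of minimum cost, and denote this cost by $B^*$.

**$R$-rooted tour cover.** Here we are given a list $R=(r_1,\dots,r_k)$ of roots, with repetitions allowed, and the $i$th tour must visit $r_i$. A *fractional cover with bound $B$* gives, for every $i$, a distribution of a random tour $T_i$ through $r_i$ of weight at most $B$, such that $\sum_i\Pr[v\in T_i]\ge 1$ for every node $v$. This is the configuration LP of the problem.

**Quoted results.** Logarithms are to base 2 unless written $\ln$.

- **Set cover** [5]. There is a constant $c>0$ for which the following is NP-hard. Given an integer $q$ and a set system with at most $N$ elements and at most $N$ sets, distinguish the case that $q$ sets cover all elements from the case that no $cq\log N$ sets do.
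- **ATSP** [16]. There is a constant $\kappa$ and a polynomial time algorithm that, in a strongly connected digraph with nonnegative weights, finds a closed walk through all nodes. Its weight is at most $\kappa$ times that of any nonnegative circulation that sends at least one unit into every nonempty proper subset of the nodes.
- **Orienteering** [4]. Given an asymmetric metric, two endpoints and a bound $B$, the maximum number of nodes on a walk of weight at most $B$ between the endpoints can be approximated within a constant factor in polynomial time.
- **Stable matchings** [11]. There is a constant $c_0$ such that an instance with $s$ agents on each side has at most $c_0^s$ stable matchings. The bound also applies to perfect stable matchings with incomplete lists, since missing partners can be appended to the lists.
- **Local lemma** [14]. Consider efficiently testable events determined by independent coin flips, and let $0<x\le 1/2$. Suppose that every event has probability at most $x(1-x)^g$, where $g$ is the number of other events that share a coin with it. Then an outcome avoiding all events can be found in expected polynomial time.

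We use orienteering in the following form. Given a node $r$, a bound $B$ and nonnegative node values, we can find a tour through $r$ of weight at most $B$ that collects at least $1/\beta$ of the best possible value, where $\beta=O(1)$ is an integer. To derive this, discard the nodes $v$ with $\rho(r,v)>B$, scale the largest value to $n^2$, and round up. Then replace each node by that many copies at distance zero, and use two further copies of $r$ as endpoints.

## 3 Hardness

We reduce from set cover. The difficulty is that a tour can move from one set to another at a common element free of charge. The construction makes such moves rare on every short tour.

**Theorem 1** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\log^{O(1)}n})$, there is a constant $c'>0$ such that neither min-max $k$-tour cover nor min-max $R$-rooted tour cover can be approximated within $c'\log^{1/3}n$ in asymmetric metrics, even in randomized quasi-polynomial time.*

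**Proof** Take a set cover instance as in Section 2. We may assume that $N$ is large, that $q\le N$, and that every element belongs to a set. Put
$$a=\lfloor (c/4)\log N\rfloor,\qquad D=N^5,\qquad L=D^2,\qquad Q=a(L+1)D^{2a}+1,\qquad \Gamma=\mathbb Z_Q^{2a}.$$
Then $\log|\Gamma|=O(\log^3N)$. A *direction* is an integer $b\in\{1,\dots,D\}$, with vector $v_b=(b,b^2,\dots,b^{2a})$.

*Construction.* Every node has a time and a position in $\Gamma$. For each direction $b$ and each $x\in\Gamma$, create a *start* at time $0$ and position $x$, and an *end* at time $L+1$ and position $x+(L+1)v_b$. Add a *return arc* of weight 1 from this end to this start. A *thread* is a triple $(S,b,x)$, where $S$ is a set.

For $1\le i\le L$ and $z\in\Gamma$, create a *point* at time $i$ and position $z$. The point draws an element, and a direction $b_S$ for every set $S$. All draws are uniform and independent. For each set $S$ containing its element, the point *lies on* the thread $(S,b_S,z-iv_{b_S})$.

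For each thread $(S,b,x)$, add a directed path of weight zero from the start of $(b,x)$ to its end, through the points on the thread in order of time. Let $d$ be the shortest path distance, truncated at $a+1$. Put $k=qD|\Gamma|$. In the rooted version, place $q$ roots at each start. The number of nodes is $n=2^{O(\log^3N)}$, so $a=\Omega(\log^{1/3}n)$.

If $q$ sets cover all elements, then their threads, closed by return arcs, form a rooted cover of cost 1. Assume from now on that no $4aq$ sets cover all elements. We show that, with probability $1-o(1)$, there is no $k$-tour cover of cost at most $a$, even without roots. This implies the theorem.

*A short tour uses few directions.* A tour of weight at most $a$ is contained in a closed walk of the digraph with $r$ return arcs, where $1\le r\le a$. (For a single node, take a thread through it.) Let $b_1,\dots,b_r$ be the directions of these arcs. Deleting them leaves $r$ *passes*, each from a start to an end. In each of the $L+1$ time steps, a pass follows one thread. Since the walk is closed,
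$$\sum_{\text{passes and steps}} v_{b(\text{step})}=(L+1)\sum_{i=1}^r v_{b_i}$$
holds in $\Gamma$. By the choice of $Q$ it holds over the integers. Both sides have $r(L+1)$ terms, so the equation remains true when $v_b$ is replaced by $\varphi(b)$, for any polynomial $\varphi$ of degree at most $2a$. Take $\varphi(b)=\prod_i(b-b_i)^2$. The right side is then zero, and hence every pass uses at most $a$ directions.

*Such a pass rarely changes threads.* Let $\sigma=6N^2$. Consider a pass with at most $a$ directions and at least $\sigma$ changes of thread. Specify its directions, its first thread, the times of its first $\sigma$ changes, and the new set and direction at each of them. These data determine $\sigma$ distinct points, each of which must lie on two prescribed threads. For one point this has probability at most $D^{-2}$. The probability that such a pass exists is therefore at most
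$$D^a\cdot ND|\Gamma|\cdot\binom L\sigma (Na)^\sigma D^{-2\sigma}\le 2^{O(\log^3N)}(e/6)^\sigma=o(1).$$

*Passes with few changes miss a point.* A *schedule* is any sequence of $L+1$ threads with fewer than $\sigma$ changes. The set of schedules does not depend on the random draws, and it has size $2^{O(N^2\log^3N)}$. Thus there are $2^{O(N^8\log^4N)|\Gamma|}$ lists of $ak$ schedules. Fix one list.

For a point $(i,z)$ and a set $S$, call the direction $b$ *scheduled* if some schedule in the list uses $(S,b,z-iv_b)$ in the step ending at time $i$. Let $p_S$ be the fraction of scheduled directions. The sum of $p_S$ over all points and sets is at most $akL/D=aqL|\Gamma|$. Hence at least half of the points have $\sum_Sp_S\le 2aq$.

At such a point, with probability at least $1/2$, at most $4aq$ sets $S$ have $b_S$ scheduled. These sets miss some element, and the point draws a missed element with probability at least $1/N$. In that case no pass following a schedule in the list visits the point. The points are independent, so the probability that such passes can visit all points is at most $\exp(-N^9|\Gamma|/4)$. A union bound over the lists completes the proof. □

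**Theorem 2** *For infinitely many $n$, there is a rooted instance that has a fractional cover with bound 1 and satisfies $B^*=\Omega(\log^{1/3}n)$.*

**Proof** Let the sets and the elements be the nonzero vectors of $\mathbb F_2^m$, where a set contains an element if their inner product is 1. Every cover needs $m$ sets, so the preceding construction and its analysis apply with $q=2$ and $c=1/3$. Every element is in more than half of the sets. We therefore obtain a fractional cover by letting each root follow the thread of a uniformly random set. □

## 4 Clustering into tours

### 4.1 $R$-rooted tour cover

#### 4.1.1 Algorithm.

The algorithm receives a bound $B>0$. It either certifies that $B<B^*$ or finds a cover of cost $O(\log^{2/3}n)\cdot B$. Binary search then gives the approximation algorithm; the case $B^*=0$ is trivial. Put
$$\lambda=\lceil\log^{1/3}n\rceil,\qquad t=\lambda^2,\qquad \mu=4(\beta+1),\qquad j=\lceil 64\kappa\rceil .$$
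Let $M=\Theta(\log n)$ be a sufficiently large multiple of 16. Lemma 2 supplies a number $\Delta=2^{O(\lambda)}$, and we put $\ell=\lceil\log(t\Delta)\rceil=O(\lambda)$. Note that $M$ and $t$ are also $2^{O(\lambda)}$.

---

**Algorithm 1** Rooted-Tour-Cover$(V,d,R,B)$

1. Repeat each root $\mu$ times. Compute a fractional cover with bound $B$, or **return** "$B<B^*$".
2. Draw $M$ rounds of lines. Partition $V$ into cells, buy the heavy lines, and cut the other lines into strands.
3. For each level $h=0,\dots,\ell-1$:
   - (a) Partition $U_h$ into tracks, and link the tracks to the strands.
   - (b) Buy a sample of routes, together with repair tours for the served nodes that it misses.
   - (c) Let $U_{h+1}$ be the set of unserved nodes of $U_h$.
4. Partition $U_\ell$ into tracks, close them into tours, and buy these.
5. Cut the bought tours into segments, match the segments to roots, and **return** the resulting cover.

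---

From Line 2 on, we treat the copies of a root as separate roots and scale distances so that $B=1$. The tours of the copies are concatenated at the end. We now define the terms in the listing.

**Lines, cells and strands.** In a *round*, every root independently draws a tour from its distribution. These tours are the *lines*. A node is visited in a given round with probability at least $1-1/e$. By a Chernoff bound, and by redrawing if necessary, we may assume that every node is visited in at least $M/2$ rounds. We may also assume that $n$ exceeds any fixed constant, since otherwise the lines themselves give a good enough cover. In each round, one of the lines visiting a node is declared to *own* it.

Lemma 2 partitions $V$ into *cells* and declares some lines *heavy*. Let $U_0$ be the set of nodes on no heavy line. For every line that is not heavy, list the nodes it owns in order of first appearance, starting from its root. The maximal blocks of this list that stay in one cell are its *strands*. The strands of one round are node-disjoint paths, and every node of $U_0$ lies on a strand in at least $M/2$ rounds.

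**Tracks and links.** At level $h$, Lemma 4 partitions $U_h$ into paths, called *tracks*, each contained in a cell. A track $Z$ and a strand $P$ with a common node form a *pair* $e=(Z,P)$. Let $I_e$ and $J_e$ be the minimal subpaths of $Z$ and of $P$, respectively, that contain all their common nodes.

The endpoints of $I_e$ lie on $J_e$. Hence $P$ can take a *detour* through $I_e$: it replaces $J_e$ by a walk with the same endpoints that traverses $I_e$ and has weight at most $2w(J_e)+w(I_e)$. Likewise $Z$ can take a detour through $J_e$, replacing $I_e$ by a walk of weight at most $2w(I_e)+w(J_e)$. The common nodes need not occur in the same order on $Z$ and $P$.

In each round, Lemma 3 selects some of the pairs as *links*. A node of $U_h$ is *served* if, in at least $M/4$ rounds, it lies in $I_e$ for some link $e$.

**Routes.** By Lemma 3, every node of a strand lies in $J_e$ for at most $2j$ of the strand's links. We can therefore color the links of each strand with $2j$ colors so that links of equal color have disjoint $J_e$. A *lane* is a strand together with a color. A *route* is a line that is not heavy, together with a color. Every link belongs to one lane and one route, and a route can take the detours of all its links at once.

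In Line 3(b) each route is *chosen* with probability $\alpha/M$, where $\alpha=c_1\lambda$ for a large constant $c_1$. A link is chosen if its route is. Among the chosen links we keep a minimal subfamily whose subpaths $I_e$ cover the same nodes. Every node then lies in at most two kept subpaths. We buy the chosen routes with the detours of the kept links. The repair tours come from Lemma 6, and Lemma 7 corrects unlucky samples.

#### 4.1.2 Fractional cover and cells.

**Lemma 1** *In polynomial time, Line 1 either finds a fractional cover or correctly reports that $B<B^*$.*

**Proof** We use multiplicative weights. Give every node value 1 and perform $\mu\lceil\log n\rceil$ iterations. In an iteration, the $k$ original roots in turn use orienteering to collect value that has not yet been collected in this iteration. Let $X$ be the set of nodes they visit. If $B\ge B^*$, the $i$th root collects at least $1/\beta$ of the value that the $i$th optimal tour has outside $X$. So $X$ holds at least $1/(\beta+1)$ of the total value. If it does not, we report $B<B^*$. Otherwise we halve the values in $X$.

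Each iteration multiplies the total value by at most $1-2/\mu$. The final total is at most $ne^{-2\lceil\log n\rceil}\le 2^{-\lceil\log n\rceil}$, so every node was visited in at least $\lceil\log n\rceil$ iterations. Let each copy of a root take that root's tour from a uniformly random iteration. □

The *price* of a bought tour $T$ is $t+w(T)$. We will charge all prices to roots. A charge is *local* if the root is within roundtrip distance $O(t)$ of every node of the tour.

**Lemma 2** *For some $\Delta=2^{O(\lambda)}$, the cells and heavy lines can be found in expected polynomial time so that:*

1. *every cell has roundtrip diameter $O(t)$;*
2. *every line that is not heavy has at most $\Delta$ strands;*
3. *the prices of the heavy lines can be charged locally, with at most 1 charged to each root.*

**Proof** For each $c\in V$ draw an independent exponential variable $\delta_c$ of rate $\lambda$. Put
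$$f_c(v)=\delta_c-\rho(c,v),\qquad f(v)=\max_cf_c(v)\ge0,\qquad g_c=f-f_c .$$
Call $c$ *close* to $v$ if $g_c(v)\le3$. Let $H=\lceil2e^{3\lambda}\ln n\rceil$.

Fix $v$, and condition on the $(H+1)$st largest value $y$ among the $f_c(v)$ and on which $H$ nodes have larger values. By memorylessness, each of these values independently exceeds $y+3$ with probability at least $e^{-3\lambda}$. If one does, at most $H$ nodes are close to $v$. This fails with probability at most $n^{-2}$. Also $\Pr[\delta_c>2t]\le n^{-2}$. After redrawing if necessary, every $v$ has at most $H$ close nodes, all within roundtrip distance $2t+3$.

Consider a line with root $r$. The function $g_c$ is 2-Lipschitz with respect to $\rho$. So if $g_c\le 1$ somewhere on the line, then $c$ is close to $r$. Along an arc, $d(c,\cdot)$ increases by at most the weight of the arc. Since the line is closed, $d(c,\cdot)$ has total variation at most 2 along it. A symmetric argument applies to $d(\cdot,c)$, so $f_c$ has variation at most 4. On the line, $f$ is a maximum of at most $H$ such functions. Hence $g_c$ has variation at most $8H$.

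For $\theta_c\in(0,1]$ let $X_c=\{v:g_c(v)<\theta_c\}$. A *crossing* of $c$ is an arc of a line with exactly one end in $X_c$. Let $k_c$ be the number of roots to which $c$ is close. By averaging, we can fix $\theta_c$ so that $c$ has at most $8HMk_c$ crossings. Order $V$, and put each $v$ in the cell of the first $c$ with $v\in X_c$. This gives the first property.

Let $\Delta=8H^2M(t+1)$. Call a line heavy if it has at least $\Delta$ crossings, summed over all $c$. An arc between different cells is a crossing, which gives the second property. A heavy line spreads its price, at most $t+1$, evenly over its crossings. Then $c$ receives at most $k_c/H$, which it divides among the $k_c$ roots to which it is close. Every root receives at most 1, and the charges are local. □

Define the *mass* of a cell $C$ by
$$m_C=\frac1M\sum_{\text{strands }P\text{ in }C}\Big(\frac1\Delta+w(P)\Big).$$
Cells of mass zero contain no node of $U_0$ and are ignored. To charge an amount $x\,m_C$, we let each strand pass $x$ times its contribution to $m_C$ to the root of its line. That root is within roundtrip distance 1 of a node of $C$. A line contributes at most $2/M$ to all masses together, so:

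$$\text{charging } x\,m_C \text{ in every cell } C \text{ costs each root at most } 2x. \tag{1}$$

#### 4.1.3 Links and tracks.

**Lemma 3** *Given the tracks and the strands of one round, we can select links in polynomial time so that:*

1. *every node lies in $I_e$ for at most 4 links $e$;*
2. *every node lies in $J_e$ for at most $2j$ links $e$;*
3. *every node that is on both a track and a strand lies in $I_e$ for some link, or in $J_e$ for at least $j$ links.*

**Proof** Every pair is initially *fresh*. It may become *held*, and later *dropped*. The *load* of a node is the number of held pairs $e$ with the node in $J_e$. Some nodes become *anchors*. An anchor has a forward seat and a backward seat, and every held pair occupies one seat. Repeatedly apply the first of the following rules that is applicable.

- (i) If all nodes of $J_e$ have load greater than $j$ for a held pair $e$, drop $e$ and vacate its seat.
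- (ii) If an anchor $y$ has a vacant seat and $y\in I_e$ for some fresh pair $e$, fill the seat with such a pair whose $I_e$ extends farthest in the direction of the seat.
- (iii) If a node $y$ lies in $I_e$ for a fresh pair but for no held pair, make $y$ an anchor.

In rule (iii), $y$ is not already an anchor, since otherwise rule (ii) would apply. The process therefore stops after polynomially many steps. The links are the pairs held at the end.

We claim that $I_e$ never contains two anchors while $e$ is fresh or held. When an anchor $y$ is created, it lies in no held subpath $I_e$. Suppose that a fresh $I_e$ contains $y$ and an older anchor $y'$. Since rule (ii) does not apply, the seat of $y'$ that faces $y$ holds a pair $e'$. The pair $e$ was fresh when $e'$ was selected, so $I_{e'}$ also reaches $y$. This contradiction proves the claim. Consequently, a link with $v\in I_e$ sits at the nearest anchor on one of the two sides of $v$, which gives the first property.

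At the end, $J_e$ contains a node of load at most $j$ for every link $e$. Consider the links with $v\in J_e$ that have such a node at or before $v$. They all contain the last of these nodes, so there are at most $j$ of them. The other side of $v$ is symmetric, which gives the second property.

Finally, let $v$ lie on $Z$ and $P$, and let $e=(Z,P)$. If $e$ ends up held or fresh, then $v\in I_{e'}$ for some link $e'$, by rule (iii) in the fresh case. If $e$ was dropped, then $v$ had load at least $j$ just afterwards, and rule (i) never brings a load below $j$. □

**Lemma 4** *Let $\eta_h=2^h/\Delta$. For $h=0,\dots,\ell$, the tracks of level $h$ can be found in polynomial time so that every cell $C$ satisfies*
$$\sum_{\text{tracks }Z\text{ in }C}\big(\eta_h+w(Z)\big)\le16\kappa\, m_C .$$

**Proof** It suffices to exhibit walks $W$ with coefficients $x_W\ge0$ that cover every node of $U_h\cap C$ with total coefficient at least 1, and that satisfy
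$$\sum_W x_W(\eta_h+w(W))\le16m_C.$$
Indeed, restrict the walks to $U_h\cap C$. Add a node $o$ with outgoing arcs of weight 0 and incoming arcs of weight $\eta_h$. Closing the walks through $o$ gives a feasible circulation for ATSP. Run the ATSP algorithm, split its output at $o$, and skip repeated nodes.

For $h=0$, take the strands in $C$ with coefficient $2/M$. The sum is $2m_C$.

To pass from $h$ to $h+1$, consider a track and a round. Split the links of this track and round into four classes, each with disjoint subpaths $I_e$. For each class, take the track with the detours of that class, and give this walk coefficient $4/(jM)$.

An unserved node lies on a strand in at least $M/2$ rounds. By Lemma 3, in at least $M/4$ rounds it lies in $J_e$ for $j$ links. The links of one such round share a strand, so they have different tracks. The node is therefore covered with total coefficient at least 1. The sum to be bounded is at most
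$$\frac{16}{j}\sum_Z\big(2\eta_h+2w(Z)\big)+\frac4{jM}\sum_ew(J_e)\le\frac{32}{j}\cdot16\kappa\, m_C+8m_C\le16m_C .\qquad\square$$

#### 4.1.4 Repairing the sample.

Fix a level and a cell $C$. Let $N_C$ be the total number of tracks and lanes in $C$. By Lemma 4 and the definition of mass, $N_C=O(M\Delta m_C)$. Put
$$s_C=\lceil m_C/(M\Delta t)\rceil .$$

On each track, mark the endpoints of $I_e$ for the links $e$ of all rounds. A *piece* is a marked node, or a subpath between two consecutive marked nodes, including its ends. A link $e$ *guards* a piece contained in $I_e$. A piece is *lost* if it has guards in at least $M/4$ rounds and none of its guards is chosen. Every served node lies in $I_e$ for a chosen link $e$, or in a lost piece. It remains to cover the lost pieces.

Write $a^-$ and $a^+$ for the first and last node of a piece $a$. An *arrangement* of a set of pieces partitions it into open sequences and cyclic sequences, where a cyclic sequence has at least two pieces. Its cost is $t$ for each open sequence, plus $d(a^+,b^-)$ whenever $b$ follows $a$. A cheapest arrangement can be found by bipartite matching. The next lemma is the main step of the analysis.

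**Lemma 5** *Let the routes be chosen independently, and let $c_1$ be large enough. With probability at least $1-e^{-\alpha s_C/32}$, every set of lost pieces in $C$ has an arrangement of cost $O(m_C)$.*

**Proof** Write $s=s_C$.

*Witnesses.* The links in $C$ are the edges of a simple bipartite graph between tracks and lanes. Let a lane prefer links whose $J_e$ comes later. Let a track prefer links whose $I_e$ starts earlier. Break all ties in a fixed way.

For a link $e$, define a set $G(e)$ of links as follows. Let $u$ be the first node of $I_e$. From each round that has a link $f$ with $u\in I_f$, take such a link whose $I_f$ ends last. Of these, keep the $M/8$ that end last, or all of them if there are fewer.

A *witness* is a matching $W$ of $s$ links with two properties: it is stable in the subgraph induced by its ends, and the links in $\bigcup_{e\in W}G(e)$ belong to at least $sM/16$ different routes. Witnesses do not depend on the sample. By the bound on stable matchings, their number is at most
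$$\binom{N_C}{s}^2c_0^s\le (eN_C/s)^{2s}c_0^s=2^{O(\lambda s)} .$$
A witness is *active* if none of those routes is chosen, which has probability at most $e^{-\alpha s/16}$. For large $c_1$, no witness is active with probability at least $1-e^{-\alpha s/32}$. Assume this, and let $A$ be any set of lost pieces in $C$.

*Duality.* The cheapest arrangement of $A$ costs $t|A|$ minus the maximum weight of a matching of predecessors to successors, where $(a,b)$ has weight $t-d(a^+,b^-)$ for $a\ne b$. Take an optimal dual solution, with value $p_a$ for $a$ as a predecessor and $t-q_a$ for $a$ as a successor. We may assume $p_a,q_a\in[0,t]$. Then
$$q_b\le p_a+d(a^+,b^-)\qquad(a\ne b),$$
and the cheapest arrangement costs
$$\sum_a(q_a-p_a)\le\int_0^t|A_\theta|\,d\theta,\qquad\text{where } A_\theta=\{a:p_a<\theta\le q_a\}.$$

For a node $v$, let $\pi_1(v)\le \pi_2(v)$ be the two smallest of the numbers $p_a+d(a^+,v)$, $a\in A$. (If $|A|=1$, put $\pi_2=\infty$.) Call an arc $(u,v)$ *bad* for $\theta$ if $\pi_i(u)<\theta\le \pi_i(u)+d(u,v)$ for $i=1$ or $i=2$. An arc is bad for a set of $\theta$ of measure at most $2d(u,v)$. Fix $\theta$. We claim:

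$$\text{for distinct } a,b\in A_\theta,\text{ every walk from } a^+ \text{ to } b^- \text{ has a bad arc.}\tag{2}$$

To see this, let $S(v)=\{x\in A:p_x+d(x^+,v)<\theta\}$, and let $(u,v)$ be an arc that is not bad. If $S(u)=\{a\}$, then $a\in S(v)$. If $|S(u)|\ge2$, then $|S(v)|\ge2$. Since $a\in S(a^+)$, a walk without bad arcs would give $a\in S(b^-)$ or $|S(b^-)|\ge 2$. But the dual constraints give $S(b^-)\subseteq\{b\}$. This proves (2).

*Removing the pieces affected by bad arcs.* Let $y_\theta$ and $z_\theta$ be the numbers of bad arcs on the tracks and on the strands in $C$, respectively. A track or strand is *clean* if it has no bad arc. A lane or link is clean if its strand is.

By (2), a track with $x$ bad arcs holds at most $x+1$ members of $A_\theta$. Let $A'$ consist of the members on clean tracks. Then $|A_\theta\setminus A'|\le2y_\theta$, and the members of $A'$ lie on different tracks.

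Suppose that two links $e,f$ of one lane guard $a,b\in A'$, with $J_e$ before $J_f$. Walk from $a^+$ along its track to the last node of $I_e$, then along the strand to the first node of $I_f$, and then along the second track to $b^-$. By (2), the part on the strand has a bad arc. Apply this to consecutive links among those of the lane that guard members of $A'$. An arc lies on at most two of the resulting walks. Thus a lane with $x$ bad arcs guards at most $2x+1$ members of $A'$.

In particular, a clean lane guards at most one member of $A'$. Moreover, the members of $A'$ have at most $6jz_\theta$ unclean guards in total. Let $A''$ consist of the members of $A'$ with at most $M/16$ unclean guards. Then $|A'\setminus A''|\le96jz_\theta/M$.

*The remaining pieces give a stable matching.* For $a\in A''$, let $e(a)$ be a clean guard of $a$ whose $I_e$ starts last. These links have different tracks and different lanes, so they form a matching.

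Suppose that a link $f$ between the lane of $e(a)$ and the track of $e(b)$ blocks this matching. Then $J_f$ comes after $J_{e(a)}$, and $I_f$ starts no later than $I_{e(b)}$. We can walk from $a^+$ to the last node of $I_{e(a)}$, then to the first node of $I_f$, and then to $b^-$, using two clean tracks and a clean strand. This contradicts (2). So the matching, and every part of it, is stable in the subgraph induced by its ends.

Every clean guard of $a$ contains the first node of $I_{e(a)}$, and such guards exist in at least $3M/16$ rounds. Hence $G(e(a))$ consists of $M/8$ guards of $a$ from different rounds. None is chosen, since $a$ is lost. At least $M/16$ of them are clean; assign to $a$ the routes of $M/16$ clean ones.

A route has at most $\Delta$ lanes, so it is assigned to at most $\Delta$ pieces. If $|A''|>M\Delta(s-1)$, we could greedily select $s$ pieces with disjoint sets of assigned routes. Their links $e(a)$ would form an active witness. Therefore $|A''|\le M\Delta(s-1)\le m_C/t$.

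Altogether $|A_\theta|\le m_C/t+2y_\theta+96jz_\theta/M$. Integrating, and using Lemma 4, we get
$$\int_0^t|A_\theta|\,d\theta\le m_C+4\sum_{Z\text{ in }C}w(Z)+\frac{192j}{M}\sum_{P\text{ in }C}w(P)=O(m_C).\qquad\square$$

An arrangement may contain many cycles, and we cannot pay $t$ for each. We merge them until they are large enough to be hit by a few tracks and strands.

**Lemma 6** *There is a deterministic polynomial time procedure that covers the lost pieces in $C$ by tours inside $C$. Whenever the conclusion of Lemma 5 holds, their total price is $O(\lambda m_C)$.*

**Proof** Initially every lost piece forms a group and represents it. Take $g=O(\lambda)$ with $2^{g/2}\ge M\Delta t\log n$, and repeat the following $g$ times. Find a cheapest arrangement of the representatives, and turn each of its sequences into a tour that traverses its pieces. The groups on a cyclic sequence merge and keep one representative. The groups on an open sequence retire.

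Closing an open sequence costs $O(t)$, by the diameter of $C$. The pieces are arc-disjoint parts of tracks, so their total weight is $O(m_C)$. Hence each repetition adds weight $O(m_C)$ and has $O(m_C/t)$ open sequences.

A surviving group has at least $2^g$ pieces, and they lie on tours whose union is connected. Every piece starts at an endpoint of some $I_e$, which is a common node of the track and the strand of $e$. A link accounts for at most four pieces in this way, and a track and a strand have at most one link. So if the group meets $x_1$ tracks and $x_2$ strands, then $2^g\le4x_1x_2\le(x_1+x_2)^2$.

Thus every surviving group meets at least $2^{g/2}$ of the at most $N_C$ tracks and strands. There are at most $2n$ groups. The greedy algorithm therefore finds $O(2^{-g/2}N_C\log n)=O(m_C/t)$ tracks and strands that meet them all. Close these into tours. Each strand weighs at most 1 and all tracks together weigh $O(m_C)$, so this adds weight $O(m_C)$.

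Finally, merge tours that share a node. Every resulting tour contains an open sequence or one of the greedily selected paths. Hence there are $O(\lambda m_C/t)$ tours, of total weight $O(\lambda m_C)$. □

**Lemma 7** *At each level, we can find in expected polynomial time a choice of routes such that every root has $O(\lambda)$ chosen routes and the repair tours of every cell $C$ have total price $O(\lambda m_C)$.*

**Proof** For each cell, consider the event that the procedure of Lemma 6 exceeds its bound, and give this event *size* $s_C$. For each root, consider the event that more than $12j\alpha$ of its at most $2jM$ routes are chosen, and give it size 1. All these events can be tested in polynomial time. By Lemma 5 and a Chernoff bound, an event of size $s$ has probability at most $e^{-\alpha s/32}$.

An event of size $s$ depends on $2^{O(\lambda)}s$ routes, and a route affects at most $\Delta+1$ events. So the event shares routes with at most $\Lambda s$ others, where $\Lambda=2^{O(\lambda)}$ does not depend on $c_1$. For $x=1/(2\Lambda)$ and large $c_1$,
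$$x(1-x)^{\Lambda s}\ge 2^{-s}/(2\Lambda)\ge e^{-\alpha s/32}.$$
The local lemma applies. □

#### 4.1.5 Correctness and approximation ratio.

**Theorem 3** *Given an explicitly listed fractional cover with bound $B$ in an asymmetric metric, an $R$-rooted tour cover of cost $O(\log^{2/3}n)\cdot B$ can be found in expected polynomial time.*

**Proof** Scale so that $B=1$, and run Lines 2–4. The bought tours cover $V$, since every node is on a heavy line, is served at some level, or belongs to $U_\ell$. For each root, concatenate the routes bought from its lines, over all levels, into one tour. We charge the prices as follows.

- The heavy lines cost each root at most 1, by Lemma 2.
- A bought route has weight at most $2+\sum w(I_e)$, summed over its kept links. Its root pays the 2, and also pays $t$ once for the concatenated tour. By Lemma 7 this totals $O(\ell\lambda+t)$.
- At each level, the kept subpaths $I_e$ in a cell $C$ have weight $O(m_C)$, and the repair tours have price $O(\lambda m_C)$. By (1), all levels together cost each root $O(\ell\lambda)$.
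- Since $\eta_\ell\ge t$, Lemma 4 shows that the tours of Line 4 in $C$ have price $O(m_C)$. By (1), they cost each root $O(1)$.

Cells have roundtrip diameter $O(t)$, so all charges are local. Every root pays $O(\lambda^2)=O(t)$.

In Line 5, greedily cut each bought tour $T$ into segments of weight at most $t$, dropping the arcs between segments. This gives at most $1+w(T)/t$ segments, which is the price of $T$ divided by $t$. Dividing the charges by $t$ therefore yields a fractional assignment of all segments to roots within roundtrip distance $O(t)$, with load $O(1)$ on each root. By the integrality of bipartite matching, we can find an integral assignment with the same properties. Each root visits its $O(1)$ segments in turn, at weight $O(t)$ each. □

Lemma 1, Theorem 3 and binary search give the following, where the factor $\beta$ comes from concatenating the tours of the $\mu$ copies of a root.

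**Theorem 4** *Min-max $R$-rooted tour cover in asymmetric metrics has a randomized polynomial time $O(\beta\log^{2/3}n)$-approximation algorithm, where $\beta$ is the ratio for directed orienteering. With the algorithm of [4], the ratio is $O(\log^{2/3}n)$.*

### 4.2 $k$-tour cover

#### 4.2.1 Algorithm.

Without roots, we use a fractional solution to decide where the stations should be. We open $O(k)$ stations, apply Theorem 3, and then merge the tours.

---

**Algorithm 2** Tour-Cover$(V,d,k,B)$

1. Let $V_1,V_2,\dots$ be the components of the graph that joins $u$ and $v$ when $\rho(u,v)\le B$.
2. For each $V_i$, find the least $k_i$ for which the procedure of Lemma 1 succeeds with $k_i$ unrooted tours.
3. If $\sum_ik_i>k$, **return** "$B<B^*$".
4. In each $V_i$, place at most $2\mu k_i$ roots and apply Theorem 3.
5. Merge the tours in each $V_i$ into at most $k_i$ tours, and **return** all of them.

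---

In Line 2, each orienteering step tries every node of $V_i$ as the root and keeps the best tour. On success, we give each tour found the coefficient $1/\lceil\log n\rceil$. The coefficients sum to $\mu k_i$, and they cover every node of $V_i$ at least once.

In Line 4, let $Y$ be a maximal subset of $V_i$ with pairwise roundtrip distances greater than $B$. A tour of weight at most $B$ meets $Y$ in at most one node, so $|Y|\le\mu k_i$. Attach each tour of Line 2 to a node of $Y$, which increases its weight to at most $2B$. If the tours attached to $y$ have total coefficient $x_y$, place $\lceil x_y\rceil$ roots at $y$. Divide the coefficients equally among these roots, and give any remaining probability to the trivial tour. This is a fractional cover with bound $2B$ and at most $2\mu k_i$ roots.

#### 4.2.2 Correctness and approximation ratio.

**Lemma 8** *If Algorithm 2 reports $B<B^*$, it is correct. Otherwise it returns a $k$-tour cover of cost $O(\beta\log^{2/3}n)\cdot B$.*

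**Proof** If $B\ge B^*$, every optimal tour stays in one component. The proof of Lemma 1 shows that Line 2 succeeds when given the number of optimal tours in $V_i$. Hence $\sum_ik_i\le k$.

Line 4 covers $V_i$ by at most $2\mu k_i$ tours of weight at most $\gamma B$, where $3\le\gamma=O(\log^{2/3}n)$. Since $V_i$ is connected and $Y$ is maximal, $Y$ has a spanning tree whose edges have roundtrip distance at most $3B$. For each tour, add a leaf edge at its root. The resulting tree has fewer than $3\mu k_i$ edges.

Apply the edge decomposition of [6, Section 4.1.1] with unit weights. It splits the tree into subtrees with between $4\mu$ and $8\mu$ edges each, and at most one smaller subtree. There are at most $\lfloor3k_i/4\rfloor+1\le k_i$ subtrees. Walk around each one, replacing each added leaf edge by its tour. This gives a tour of weight at most $8\mu\gamma B$. □

Binary search now gives the last theorem.

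**Theorem 5** *Min-max $k$-tour cover in asymmetric metrics has a randomized polynomial time $O(\beta\log^{2/3}n)$-approximation algorithm, where $\beta$ is the ratio for directed orienteering. With the algorithm of [4], the ratio is $O(\log^{2/3}n)$.*

## 5 Open questions

Our bounds leave the exponent between $1/3$ and $2/3$. With cells of diameter $t$, the algorithm has about $(\log n)/t$ levels and pays about $(\log n)/t$ at each. If the levels could share their samples and repairs, the same approach would give exponent $1/2$. Reaching $1/3$ seems to require a different way of forming the cells. It is also open whether the lower bound of Theorem 1 holds for polynomial time algorithms under the assumption $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] E. Arkin, R. Hassin and A. Levin. Approximations for minimum and min-max vehicle routing problems. *Journal of Algorithms* 59:1–18, 2006.

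[2] M. Christalla and V. Traub. Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188, 2026.

[3] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. *Journal of the ACM* 52, 2005.

[4] *Directed $k$-Tour, $k$-Stroll, and Orienteering: Constant-Factor Approximations and the Effect of Time Windows.* Preprint, arXiv:2612.20885, 2026.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[6] G. Even, N. Garg, J. Könemann, R. Ravi and A. Sinha. Min-max tree covers of graphs. *Operations Research Letters* 32:309–315, 2004.

[7] G. N. Frederickson, M. S. Hecht and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing* 7:178–193, 1978.

[8] A. M. Frieze, G. Galbiati and F. Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. *Networks* 12:23–39, 1982.

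[9] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69:9–15, 1962.

[10] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proceedings of SODA*, 2003.

[11] A. R. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. In *Proceedings of STOC*, 2018. arXiv:1711.01032.

[12] M. R. Khani and M. R. Salavatipour. Improved approximation algorithms for the min-max tree cover and bounded tree cover problems. *Algorithmica* 69, 2014.

[13] G. L. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *Proceedings of SPAA*, 2015.

[14] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.

[15] V. Nagarajan and R. Ravi. The directed orienteering problem. *Algorithmica* 60, 2011.

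[16] O. Svensson, J. Tarnawski and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67, 2020.

[17] W. Xu, W. Liang and X. Lin. Approximation algorithms for min-max cycle cover problems. *IEEE Transactions on Computers* 64, 2015.
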